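\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\K}{\mathbb{K}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\rr}{\mathfrak{r}}
\newcommand{\Mr}{\mathfrak{M}_{\mathfrak{r}}}
\newcommand{\VD}{\mathbf{V}_D}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ker}{Ker}

\begin{document}

\title{Linear Charts for Tucker Manifolds and the Dirac--Frenkel Principle on Tensor Banach Spaces}
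\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Falc\'o, Hackbusch and Nouy that underlies the Dirac--Frenkel principle on tensor Banach spaces. In a tensor product of Banach spaces, the tensors of fixed Tucker rank form an analytic Banach manifold, fibred over a product of Grassmannians. If the tensor product map is continuous and the tensor norm dominates the injective norm, this manifold is immersed, and in fact embedded, in the completed tensor space, with complemented tangent spaces. The proof exhibits a bounded linear map on the ambient space whose restriction to the manifold is a chart with an explicit inverse. No inverse function theorem is used. The original theorem also claims a Banach manifold for incomplete factors. We show that this claim is false, and that the result holds with normed model spaces or after completing the factors.
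\end{abstract}

\section{Introduction}

The Dirac--Frenkel variational principle reduces an evolution equation to a submanifold of the state space by projecting the vector field onto the tangent spaces. For tensors of fixed Tucker rank it leads to the time-dependent Hartree method and its multi-configuration variants \cite{Lubich}. In finite dimension the geometry of these tensors is well understood; see \cite{KL}, and \cite{DBV} for a treatment by quotient manifolds. Fixed-rank matrices are described as a bundle over Grassmannians in \cite{BFN}. Tucker manifolds, also with constrained cores, are studied as submanifolds of Hilbert tensor spaces in \cite[Section 4]{BEU}.

In a Banach space one must also show that the tangent spaces are closed and complemented. Falc\'o, Hackbusch and Nouy treat this setting in \cite{FHN}, after the earlier version \cite{FHN15}. Their main result has two parts.
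\begin{enumerate}
\item[(a)] The set $\Mr(\VD)$ of tensors of Tucker rank $\rr$ is a $\mathcal C^\infty$-Banach manifold and a fibre bundle over a product of Grassmannians \cite[Theorem 3.17]{FHN}.
\item[(b)] If the tensor norm dominates the injective norm, $\Mr(\VD)$ is an immersed submanifold of the completed tensor space \cite[Theorem 4.15]{FHN}.
\end{enumerate}
Continuity of the tensor product map is a hypothesis of (a) and a standing assumption in the section containing (b). The proof of (a) uses exponentials in nilpotent operator algebras and differentiability of tensor products of operators. The proof of (b) computes the tangent map, proves it injective, complements each of the $d+1$ summands of its range, adds the summands, and invokes the criterion for immersions. The sequel \cite{FHN20} relies on the same lemmas. We know of no other proof for Banach spaces.

Here (a) is read off from a change of basis, and (b) from a single identity $\Pi\circ\psi=\id$, where $\psi$ parametrises the manifold and $\Pi$ is \emph{linear} and bounded on the whole ambient space. This identity gives at once the injectivity of the tangent map, a bounded projection onto its range, and a diffeomorphism that flattens the manifold.

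The algebra behind it is known. The normalisation of the factors and the identities \eqref{eq:key} appear, for finite arrays, in the proof of the reconstruction formula of Caiafa and Cichocki \cite[Theorem III.1]{CC}. For matrices, explicit transition maps are given in \cite{BFN}, and our flattening is the classical Schur complement chart. Compare also the orthographic retraction \cite{AM} and the oblique tangent projectors of \cite{Dektor,Huang}. Our contribution is to turn these identities into a linear chart, which removes the functional-analytic difficulty from (b). No result of the papers cited is used in the proofs.

\medskip
The sections contain the following.
\begin{itemize}
\item Sect.~\ref{sec:grass} fixes the terminology and the charts of the Grassmannian.
\item Sect.~\ref{sec:tucker} proves (a) for Banach factors, with the charts of \cite{FHN} and without any tensor norm. For incomplete factors the same holds with normed model spaces.
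\item Sect.~\ref{sec:ambient} proves (b), with ``embedded'' in place of ``immersed'', for Banach factors and a continuous tensor product map. For incomplete factors we obtain an embedding into the uncompleted tensor space, and the tangent space as defined in \cite{FHN} is still complemented in the completion. Two examples show that (a) and (b), read literally, are false for incomplete factors, and that (b) is false without continuity.
\item Sect.~\ref{sec:DF} deduces the Dirac--Frenkel principle when the ambient space is, in addition, reflexive and strictly convex.
\end{itemize}

\section{The Grassmann manifold of a normed space}\label{sec:grass}

The field $\K$ is $\mathbb R$ or $\mathbb C$, and $\cL(X,Y)$ is the space of bounded linear maps. We call a map between open subsets of normed spaces \emph{rational} if it is composed of bounded affine maps, bounded multilinear maps and inversions of square matrices. Such a map is $\mathcal C^\infty$, and it is analytic when the spaces are complete. Charts take values in open subsets of normed spaces, or of their translates. A \emph{Banach manifold} is one whose model spaces are complete.

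\begin{definition}\label{def:sub}
A manifold $M$ contained in a normed space $X$ is a \emph{split embedded submanifold} if every point of $M$ has an open neighbourhood $\Omega\subset X$ with a diffeomorphism $h:\Omega\to O\times N$, where $O$ is open in a normed space and $N$ is a normed space, such that $h(\Omega\cap M)=O\times\{0\}$ and $h|_{\Omega\cap M}$ is a chart of $M$.
\end{definition}

In this situation the inclusion $M\to X$ is an injective immersion and a homeomorphism onto its image.

Let $V$ be a normed space and $\G_r(V)$ the set of its $r$-dimensional subspaces, $r\ge1$. For a surjection $\Phi\in\cL(V,\K^r)$ with kernel $W$, put
\[
\cS(\Phi)=\{A\in\cL(\K^r,V):\Phi A=I\},\qquad
\G(\Phi)=\{U\in\G_r(V):V=U\oplus W\}.
\]
The set $\cS(\Phi)$ is a translate of $\cL(\K^r,W)\cong W^r$. The map $A\mapsto\im A$ is a bijection $\cS(\Phi)\to\G(\Phi)$, with inverse $U\mapsto(\Phi|_U)^{-1}$. The sets $\G(\Phi)$ cover $\G_r(V)$ by the Hahn--Banach theorem. The transition from $\Phi$ to $\Phi'$ is the rational map $A\mapsto A(\Phi'A)^{-1}$, defined on the open set where $\det(\Phi'A)\ne0$. This is Douady's atlas \cite{Douady}. Up to isomorphism the model does not depend on $\Phi$: two kernels $W$ and $W'$ are both isomorphic to $(W\cap W')\times\K^k$ for the same $k\le r$.

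\section{The manifold of tensors with fixed Tucker rank}\label{sec:tucker}

\subsection{Tucker representations}

Let $D=\{1,\dots,d\}$ with $d\ge2$, let $V_\alpha$ ($\alpha\in D$) be normed spaces, and let $\VD=\bigotimes_{\alpha}V_\alpha$. All tensor products are algebraic. For positive integers $\rr=(r_\alpha)_{\alpha\in D}$ put $\K^\rr=\bigotimes_\alpha\K^{r_\alpha}$. Given $C\in\K^\rr$ and a family $A=(A_\alpha)$ of linear maps defined on the spaces $\K^{r_\alpha}$, we write
\[
A\cdot C=(A_1\otimes\dots\otimes A_d)\,C .
\]
The \emph{unfolding} $\cM_\alpha$ regards an element of $Y\otimes\bigotimes_{\beta\ne\alpha}\K^{r_\beta}$ as a linear map from $\bigotimes_{\beta\ne\alpha}\K^{r_\beta}$ to $Y$. Let $\K^\rr_*$ be the open set of those $C\in\K^\rr$ for which each matrix $\cM_\alpha(C)$ is onto $\K^{r_\alpha}$. For square matrices $G_\alpha$ we have $\cM_\alpha(G\cdot C)=G_\alpha\cM_\alpha(C)(\bigotimes_{\beta\ne\alpha}G_\beta)^T$. Hence, for $C\in\K^\rr_*$,
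\begin{equation}\label{eq:inv}
G\cdot C\in\K^\rr_*\iff\text{every $G_\alpha$ is invertible.}
\end{equation}

A family $\Phi=(\Phi_\alpha)$ of surjections $\Phi_\alpha\in\cL(V_\alpha,\K^{r_\alpha})$ defines linear maps on $\VD$ by contraction in all directions, or in all but one:
\[
c(\bw)=(\Phi_1\otimes\dots\otimes\Phi_d)\bw,\qquad
a_\alpha(\bw)=\cM_\alpha\big((\Phi_1\otimes\dots\otimes\id_{V_\alpha}\otimes\dots\otimes\Phi_d)\bw\big).
\]
Put $\cS(\Phi)=\prod_\alpha\cS(\Phi_\alpha)$. For $A\in\cS(\Phi)$ and $C\in\K^\rr$, the relations $\Phi_\beta A_\beta=I$ give
\begin{equation}\label{eq:key}
c(A\cdot C)=C,\qquad a_\alpha(A\cdot C)=A_\alpha\,\cM_\alpha(C).
\end{equation}

The \emph{minimal subspaces} $U_\alpha^{\min}(\bw)$ of $\bw\in\VD$ are the smallest subspaces $U_\alpha\subset V_\alpha$ with $\bw\in\bigotimes_\alpha U_\alpha$; see \cite{FH}. The next standard lemma includes their existence.

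\begin{lemma}\label{lem:rep}
Every nonzero $\bw\in\VD$ can be written as $A\cdot C$ with injective maps $A_\alpha:\K^{r_\alpha}\to V_\alpha$ and $C\in\K^\rr_*$, for some $\rr$. In every such representation, $\im A_\alpha=U_\alpha^{\min}(\bw)$.
\end{lemma}

\begin{proof}
Take a representation $\bw=A\cdot C$ with $\sum_\alpha r_\alpha$ least. If $A_\alpha$ were not injective, or $\cM_\alpha(C)$ not onto, we could replace $\K^{r_\alpha}$ by $\K^{r_\alpha}/\Ker A_\alpha$, or by $\im\cM_\alpha(C)$, and lower $r_\alpha$. For the second assertion choose $\Phi$ with $A\in\cS(\Phi)$. By \eqref{eq:key} the range of $a_\alpha(\bw)$ is $\im A_\alpha$, and this range lies in $U_\alpha$ whenever $\bw\in\bigotimes_\beta U_\beta$.
\end{proof}

\subsection{The atlas and the fibre bundle}

Let
\[
\Mr(\VD)=\{\bw\in\VD:\dim U_\alpha^{\min}(\bw)=r_\alpha\text{ for all }\alpha\in D\}.
\]
Rank zero gives a single point, so we fix a positive $\rr$ for which this set is not empty. Define
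\[
\varrho:\Mr(\VD)\to\prod_\alpha\G_{r_\alpha}(V_\alpha),\quad
\bw\mapsto\big(U_\alpha^{\min}(\bw)\big)_{\alpha},
\qquad
\cU(\Phi)=\varrho^{-1}\Big(\prod_\alpha\G(\Phi_\alpha)\Big).
\]

\begin{lemma}\label{lem:chart}
We have $\cU(\Phi)=\{\bw\in\Mr(\VD):c(\bw)\in\K^\rr_*\}$, and $(A,C)\mapsto A\cdot C$ is a bijection from $\cS(\Phi)\times\K^\rr_*$ onto $\cU(\Phi)$.
\end{lemma}

\begin{proof}
Write $\bw\in\Mr(\VD)$ as $A\cdot C$ by Lemma~\ref{lem:rep}, and put $G_\alpha=\Phi_\alpha A_\alpha$. Then $c(\bw)=G\cdot C$. By \eqref{eq:inv} this lies in $\K^\rr_*$ exactly when all $G_\alpha$ are invertible, that is, when $\bw\in\cU(\Phi)$. In that case
\begin{equation}\label{eq:gauge}
\bw=(A_\alpha G_\alpha^{-1})_\alpha\cdot(G\cdot C),\qquad A_\alpha G_\alpha^{-1}\in\cS(\Phi_\alpha).
\end{equation}
Conversely, if $(A,C)\in\cS(\Phi)\times\K^\rr_*$, then $A\cdot C\in\cU(\Phi)$ by Lemma~\ref{lem:rep}. By \eqref{eq:key} this tensor determines $C$ and $A_\alpha\cM_\alpha(C)$. It therefore determines $A_\alpha$, because $\cM_\alpha(C)$ is onto.
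\end{proof}

Let $\xi_\Phi:\cU(\Phi)\to\cS(\Phi)\times\K^\rr_*$ be the inverse bijection, and let $W_\alpha=\Ker\Phi_\alpha$.

\begin{theorem}\label{thm:manifold}
Let the $V_\alpha$ be normed spaces. The pairs $(\cU(\Phi),\xi_\Phi)$ form a $\mathcal C^\infty$-atlas of $\Mr(\VD)$, modelled on
\[
E=\prod_{\alpha\in D}\cL(\K^{r_\alpha},W_\alpha)\times\K^\rr ,
\]
and $\varrho$ is a $\mathcal C^\infty$-fibre bundle with typical fibre $\K^\rr_*$. If the $V_\alpha$ are Banach spaces, $\Mr(\VD)$ is an analytic Banach manifold and the bundle is analytic.
\end{theorem}

\begin{proof}
The sets $\cU(\Phi)$ cover $\Mr(\VD)$, since the sets $\G(\Phi_\alpha)$ cover the Grassmannians. A point $A\cdot C$ of $\cU(\Phi)$ belongs to $\cU(\Phi')$ exactly when the matrices $G_\alpha=\Phi'_\alpha A_\alpha$ are invertible, which is an open condition. By \eqref{eq:gauge} the transition map is
\[
(A,C)\longmapsto\big((A_\alpha G_\alpha^{-1})_\alpha,\ G\cdot C\big),
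\]
and this is rational. In these charts and those of Sect.~\ref{sec:grass}, $\varrho$ is the projection $(A,C)\mapsto A$. So $(\varrho,c):\cU(\Phi)\to\prod_\alpha\G(\Phi_\alpha)\times\K^\rr_*$ is a local trivialisation.
\end{proof}

\begin{remark}\label{rem:same}
Let $\bv\in\Mr(\VD)$. Choose bases $A^0_\alpha:\K^{r_\alpha}\to U_\alpha^{\min}(\bv)$ and closed complements $W_\alpha$ of $U_\alpha^{\min}(\bv)$ in $V_\alpha$. These determine $\Phi$ through $\Phi_\alpha A_\alpha^0=I$ and $\Ker\Phi_\alpha=W_\alpha$. The elements of $\cS(\Phi_\alpha)$ are then the maps $(\id+L)A^0_\alpha$ with $L\in\cL(U_\alpha^{\min}(\bv),W_\alpha)$. Thus, for Banach factors, $\xi_\Phi$ is the chart $\xi_\bv$ of \cite{FHN}. If the $V_\alpha$ are Hilbert spaces, so is $E\cong\prod_\alpha W_\alpha^{r_\alpha}\times\K^\rr$. Taking the disjoint union over all ranks makes $\VD$ itself a manifold, with varying model space.
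\end{remark}

\section{The manifold in its ambient tensor space}\label{sec:ambient}

The \emph{injective norm} on $\VD$ is
\[
\|\bw\|_\vee=\sup\big\{|(\varphi_1\otimes\dots\otimes\varphi_d)\bw|:\varphi_\alpha\in V_\alpha^*,\ \|\varphi_\alpha\|\le1\big\}.
\]
We consider a norm $\|\cdot\|_D$ on $\VD$ such that, for some constant $\kappa$,
\begin{align}
\|v_1\otimes\dots\otimes v_d\|_D&\le\kappa\,\|v_1\|\cdots\|v_d\| &&(v_\alpha\in V_\alpha),\label{eq:cont}\\
\|\bw\|_\vee&\le\kappa\,\|\bw\|_D &&(\bw\in\VD).\label{eq:inj}
\end{align}
For $\bv\in\Mr(\VD)$, let $U^{\min}_{D\setminus\{\alpha\}}(\bv)$ be the smallest subspace $Y$ of $\bigotimes_{\beta\ne\alpha}V_\beta$ with $\bv\in V_\alpha\otimes Y$. With closed complements $W_\alpha$ of $U_\alpha^{\min}(\bv)$ in $V_\alpha$, put
\begin{equation}\label{eq:Z}
\bZ(\bv)=\bigotimes_{\alpha\in D}U_\alpha^{\min}(\bv)+\sum_{\alpha\in D}W_\alpha\otimes U^{\min}_{D\setminus\{\alpha\}}(\bv).
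\end{equation}

\subsection{A linear chart}

\begin{theorem}\label{thm:embed}
Assume \eqref{eq:cont} and \eqref{eq:inj}. Suppose that either
\begin{enumerate}
\item[(i)] the $V_\alpha$ are Banach spaces and $X$ is the completion of $(\VD,\|\cdot\|_D)$, or
\item[(ii)] the $V_\alpha$ are normed spaces and $X=(\VD,\|\cdot\|_D)$.
\end{enumerate}
Then $\Mr(\VD)$ is a split embedded submanifold of $X$, analytic in case (i). At each $\bv\in\Mr(\VD)$, the tangent map of the inclusion is an isomorphism onto $\bZ(\bv)$, the sum \eqref{eq:Z} is direct, and $\bZ(\bv)$ is the range of a bounded projection of $X$.
\end{theorem}

\begin{proof}
Take $A^0$ and $\Phi$ as in Remark~\ref{rem:same}, so that $\bv=A^0\cdot C^0$ with $C^0\in\K^\rr_*$. By \eqref{eq:cont} the map
\[
\mu:E\to X,\qquad\mu(L,C)=(A^0+L)\cdot C,
\]
is rational. Where $C\in\K^\rr_*$, it is $\xi_\Phi^{-1}$ up to the translation by $A^0$.

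\smallskip\noindent\emph{Step 1: the contractions are bounded.}
Each column of $a_\alpha(\bw)$ has the form $x=(\id_{V_\alpha}\otimes\bigotimes_{\beta\ne\alpha}\varphi_\beta)\bw$, where $\varphi_\beta$ is a component of $\Phi_\beta$. By the Hahn--Banach theorem,
\[
\|x\|=\sup_{\|\varphi_\alpha\|\le1}|(\varphi_1\otimes\dots\otimes\varphi_d)\bw|\le\|\bw\|_\vee\prod_{\beta\ne\alpha}\|\varphi_\beta\| .
\]
So $a_\alpha$ is bounded, by \eqref{eq:inj}. So is $c$, because $\cM_\alpha(c(\bw))=\Phi_\alpha a_\alpha(\bw)$. In case (i) both maps have complete target spaces, and we extend them to $X$.

\smallskip\noindent\emph{Step 2: the linear chart.}
Choose matrices $R_\alpha$ with $\cM_\alpha(C^0)R_\alpha=I$, and let $Q_\alpha=\id-A^0_\alpha\Phi_\alpha$ be the projection onto $W_\alpha$ along $\im A^0_\alpha$. Define $\Pi\in\cL(X,E)$ by
\[
\Pi\bw=\big((Q_\alpha\,a_\alpha(\bw)\,R_\alpha)_\alpha,\ c(\bw)\big).
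\]
By \eqref{eq:key},
\begin{equation}\label{eq:main}
\Pi\mu(L,C)=\big((L_\alpha\,\cM_\alpha(C)R_\alpha)_\alpha,\ C\big)=:\theta(L,C).
\end{equation}
Let $O\subset E$ be the open set of pairs $(L,C)$ for which all the square matrices $\cM_\alpha(C)R_\alpha$ are invertible. It contains $(0,C^0)$, and $C\in\K^\rr_*$ on $O$. The map $\theta$ is a bijection of $O$, whose inverse multiplies $L_\alpha$ on the right by $(\cM_\alpha(C)R_\alpha)^{-1}$. Hence $\psi=\mu\circ\theta^{-1}:O\to X$ is rational, and
\[
\Pi\circ\psi=\id_O .
\]

\smallskip\noindent\emph{Step 3: flattening.}
The set $\Omega=\Pi^{-1}(O)$ is an open neighbourhood of $\bv$, defined by a condition on $c(\bw)$ alone. By Lemma~\ref{lem:chart} and \eqref{eq:key}, $\Omega\cap\Mr(\VD)=\mu(O)=\psi(O)$. Since $\Pi\circ\psi=\id_O$, the rational maps
\[
h:\Omega\to O\times\Ker\Pi,\quad\bw\mapsto\big(\Pi\bw,\ \bw-\psi(\Pi\bw)\big),
\qquad\text{and}\qquad(e,\mathbf k)\mapsto\psi(e)+\mathbf k
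\]
are inverse to each other. The map $h$ sends $\psi(O)$ onto $O\times\{0\}$, and its first component there is the chart $\theta\circ\mu^{-1}$. This is Definition~\ref{def:sub}.

\smallskip\noindent\emph{Step 4: the tangent space.}
The tangent map of the inclusion is $T=\mu'(0,C^0)$. Differentiating \eqref{eq:main} at $(0,C^0)$ gives $\Pi T=\id_E$. So $T$ is an isomorphism onto its range, and $T\Pi$ is a bounded projection onto that range.

To identify the range, write $\bv=\sum_{i=1}^{r_\alpha}A^0_\alpha e_i\otimes\mathbf U_i^{(\alpha)}$ for each $\alpha$. The vectors $A^0_\alpha e_i$ are independent, so the $\mathbf U_i^{(\alpha)}$ span $U^{\min}_{D\setminus\{\alpha\}}(\bv)$. The product rule gives
\[
T(\dot L,\dot C)=A^0\cdot\dot C+\sum_{\alpha\in D}\sum_{i=1}^{r_\alpha}\dot L_\alpha e_i\otimes\mathbf U_i^{(\alpha)} .
\]
Thus $T$ maps the $d+1$ factors of $E$ onto the $d+1$ summands of \eqref{eq:Z}. The sum is direct because $T$ is injective.
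\end{proof}

\begin{remark}
For matrices with $\bv=\left(\begin{smallmatrix}I&0\\0&0\end{smallmatrix}\right)$ and $\bw=\left(\begin{smallmatrix}C&B_2\\B_1&B_3\end{smallmatrix}\right)$, the map $\Pi$ forgets $B_3$, and the second component of $h$ is the Schur complement $B_3-B_1C^{-1}B_2$.
\end{remark}

\begin{example}
Condition \eqref{eq:inj} was used only in Step 1, and only for one $\Phi$ with $\bv\in\cU(\Phi)$. Let $V_\alpha=H^{N,p}(I_\alpha)$ and $X=H^{N,p}(I_1\times\dots\times I_d)$, with bounded intervals $I_\alpha$ and $1\le p<\infty$. Then \eqref{eq:cont} holds. Integrals against bounded functions separate the points of $V_\alpha$, so the components of $\Phi_\alpha$ can be chosen among them. Differentiation under the integral and H\"older's inequality show that $a_\alpha$ is then bounded on $X$. Hence $\Mr(\VD)$ is a split embedded submanifold of $X$. For $N=1$ and $p=2$ condition \eqref{eq:inj} fails, because point evaluation is bounded on each $V_\alpha$ but not on $X$.
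\end{example}

\subsection{Incomplete factors}

In \cite{FHN} the complements $W_\alpha$ are taken in the completions $\overline V_\alpha$. The charts and tangent spaces written there therefore belong to $\widetilde{\mathbf V}_D=\bigotimes_\alpha\overline V_\alpha$. For this space the conclusion holds with no further assumption.

\begin{corollary}\label{cor:incomplete}
Let the $V_\alpha$ be normed spaces, assume \eqref{eq:cont} and \eqref{eq:inj}, and let $X$ be the completion of $(\VD,\|\cdot\|_D)$. Then $\VD\subset\widetilde{\mathbf V}_D\subset X$ canonically, and $\Mr(\widetilde{\mathbf V}_D)$ is a split embedded analytic Banach submanifold of $X$ whose intersection with $\VD$ is $\Mr(\VD)$. For $\bv\in\Mr(\VD)$, the space \eqref{eq:Z} formed with complements in $\overline V_\alpha$ is closed and complemented in $X$.
\end{corollary}

\begin{proof}
By \eqref{eq:cont} the tensor product map extends to a bounded multilinear map $\prod_\alpha\overline V_\alpha\to X$. This induces a linear map $\iota:\widetilde{\mathbf V}_D\to X$. Let $\varphi_\alpha\in V_\alpha^*=\overline V_\alpha^{\,*}$ have norm at most one. By \eqref{eq:inj}, $\bigotimes_\alpha\varphi_\alpha$ extends from $\VD$ to some $f\in X^*$ with $\|f\|\le\kappa$. By continuity, $f\circ\iota=\bigotimes_\alpha\varphi_\alpha$ on the elementary tensors of $\widetilde{\mathbf V}_D$, and hence on all of $\widetilde{\mathbf V}_D$. It follows that $\|\bw\|_\vee\le\kappa\|\iota\bw\|_D$.

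So $\iota$ is injective, $\widetilde{\mathbf V}_D$ satisfies \eqref{eq:cont} and \eqref{eq:inj}, and its completion is $X$. Apply Theorem~\ref{thm:embed}(i). By Lemma~\ref{lem:rep}, a tensor of $\VD$ has the same minimal subspaces in $\widetilde{\mathbf V}_D$.
\end{proof}

\subsection{Limits of the statement}

The following examples show why Theorems~\ref{thm:manifold} and \ref{thm:embed} cannot be stated exactly as in \cite{FHN}.

\begin{example}[Completeness]
Let $V_1=V_2$ be the finitely supported sequences with the $\ell^2$ norm, let $\|\cdot\|_D$ be the Hilbert--Schmidt norm, and let $\rr=(1,1)$. Conditions \eqref{eq:cont} and \eqref{eq:inj} hold. Suppose that $\Mr(\VD)$ were a manifold modelled on an infinite-dimensional Banach space and immersed in the completion of $\VD$. Let $g$ be a local parametrisation. The closed sets $g^{-1}(\K^n\otimes\K^n)$ cover its domain, so one of them has an interior point by Baire's theorem. There the derivative of $g$ is injective and has finite rank, which is impossible.

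The faulty step is \cite[Lemma 2.23]{FHN}. It would imply that every line complementary to $e_1^\perp$ in $\ell^2$ consists of finitely supported sequences.
\end{example}

\begin{example}[Continuity]
According to \cite[Proposition 4.10(c)]{FHN}, \eqref{eq:inj} implies \eqref{eq:cont}. Let $V_1=V_2=\ell^2$, let $g$ be an unbounded linear functional with $g(e_1)=1$, and put $\|\bw\|_D=\|\bw\|_\vee+|(g\otimes g)\bw|$. Then \eqref{eq:inj} holds. Choose $x_n\to0$ with $g(x_n)=1$. The tensors $(e_1+x_n)\otimes e_1$ tend to $e_1\otimes e_1$ in the manifold of rank $(1,1)$, but $\|x_n\otimes e_1\|_D\ge1$. So the inclusion is not even continuous, and \eqref{eq:cont} has to be assumed.
\end{example}

\begin{remark}
Step 4 also closes a gap. The original proof adds the summands of \eqref{eq:Z} by \cite[Lemma 4.14]{FHN}, which asserts that the sum of two complemented subspaces with trivial intersection is complemented. In $\ell^2\times\ell^2$, the sum of $\ell^2\times\{0\}$ and the graph of an injective compact operator is not closed, so that lemma is false.
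\end{remark}

\section{The Dirac--Frenkel principle}\label{sec:DF}

\subsection{The reduced model}

Let $\K=\mathbb R$, assume \eqref{eq:cont} and \eqref{eq:inj}, and let $X$ be the completed tensor space. If a factor is incomplete, we replace it by its completion, as Corollary~\ref{cor:incomplete} allows. The \emph{duality mapping} of $X$ is
\[
J(x)=\{j\in X^*:\langle x,j\rangle=\|x\|_D^2=\|j\|^2\}.
\]
If $X$ is smooth, $J$ is single-valued and is the G\^ateaux derivative of $\frac12\|\cdot\|_D^2$. Once $\bZ(\bv)$ is known to be closed, Theorems 5.2 and 5.4 of \cite{FHN} reduce to classical convexity arguments (compare \cite{Alber}), which we include.

\begin{theorem}\label{thm:DF}
Suppose in addition that $X$ is reflexive and strictly convex. Let $\bv\in\Mr(\VD)$ and $f\in X$.
\begin{enumerate}
\item[(a)] There is a unique point $\mathcal P_\bv f$ of $\bZ(\bv)$ nearest to $f$. A point $z\in\bZ(\bv)$ equals $\mathcal P_\bv f$ if and only if some $j\in J(f-z)$ vanishes on $\bZ(\bv)$.
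\item[(b)] If $X$ is also smooth, $\phi(y)=\|y\|_D^2-2\langle y,J(f)\rangle+\|f\|_D^2$ has a unique minimiser on $\bZ(\bv)$. It is the point $z\in\bZ(\bv)$ for which $j=J(f)-J(z)$ vanishes on $\bZ(\bv)$.
\end{enumerate}
In both cases, $j$ vanishes on $\bZ(\bv)$ if and only if $\langle z-y,j\rangle\ge0$ for all $y\in\bZ(\bv)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:embed}, $\bZ(\bv)$ is closed, hence reflexive. The functions $\|f-\cdot\|_D^2$ and $\phi$ are continuous, coercive and strictly convex, so each has exactly one minimiser on $\bZ(\bv)$.

If $z$ is nearest to $f$, the Hahn--Banach theorem gives a functional $j$ vanishing on $\bZ(\bv)$ with $\|j\|=\|f-z\|_D$ and $\langle f,j\rangle=\|f-z\|_D^2$. Then $j\in J(f-z)$. Conversely, such a $j$ gives
\[
\|f-z\|_D^2=\langle f-y,j\rangle\le\|f-y\|_D\,\|f-z\|_D\qquad(y\in\bZ(\bv)),
\]
so $z$ is nearest. Part (b) follows because the derivative of the convex function $\phi$ at $z$ is $2(J(z)-J(f))$. The last assertion holds because $z-y$ runs through the linear space $\bZ(\bv)$.
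\end{proof}

The Dirac--Frenkel reduction of an equation $\dot{\mathbf u}=\mathbf F(t,\mathbf u)$ in $X$ is the equation $\dot\bv=\mathcal P_\bv\mathbf F(t,\bv)$ on $\Mr(\VD)$. If $X$ is smooth, part (a) shows that it is equivalent to
\begin{equation}\label{eq:DF}
\big\langle y,\ J(\mathbf F(t,\bv)-\dot\bv)\big\rangle=0\qquad\text{for all }y\in\bZ(\bv).
\end{equation}

\subsection{The Hartree equations}

Keep these assumptions, with $X$ smooth, and let $\rr=(1,\dots,1)$. For $\bv=\lambda\bigotimes_\alpha v_\alpha$ put $\bv_{[\alpha]}=\bigotimes_{\beta\ne\alpha}v_\beta$. Then $\bZ(\bv)=\sum_\alpha V_\alpha\otimes\bv_{[\alpha]}$, and \eqref{eq:DF} becomes
\[
\big\langle w\otimes\bv_{[\alpha]},\ J(\mathbf F(t,\bv)-\dot\bv)\big\rangle=0\qquad(w\in V_\alpha,\ \alpha\in D).
\]
Suppose that the $V_\alpha$ are Hilbert spaces, that $X$ has the induced scalar product, and that $\mathbf F(t,\bv)=\mathcal A\bv$ is linear. Take $\lambda$ and $v_\alpha$ of class $\mathcal C^1$ with $\|v_\alpha\|=1$, so that $\dot v_\alpha\perp v_\alpha$. Testing with $w=v_\alpha$, and then with $w\perp v_\alpha$, gives the usual equations
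\[
\dot\lambda=\lambda\,\big\langle\mathcal A\textstyle\bigotimes_\beta v_\beta,\ \bigotimes_\beta v_\beta\big\rangle,\qquad
\langle\dot v_\alpha,w\rangle=\big\langle\mathcal A\bigotimes_\beta v_\beta,\ w\otimes\bv_{[\alpha]}\big\rangle\quad(w\perp v_\alpha).
\]

\subsection{Concluding remarks}

The two hypotheses on the norm have separate roles: \eqref{eq:cont} makes the parametrisation $\mu$ smooth, and \eqref{eq:inj} makes the linear chart $\Pi$ bounded. The bounded projection $T\Pi$ is in general different from the metric projection $\mathcal P_\bv$, which need not be linear. As in \cite{FHN}, the reduced equation is formulated and characterised, but the existence of its solutions is not addressed.

\end{document}
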